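\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\calN}{\mathcal N}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calS}{\mathcal S}
\newcommand{\calG}{\mathcal G}
\newcommand{\calP}{\mathcal P}
\DeclareMathOperator{\avg}{avg}

\title{The Limits of Recycling: Total Variation Rates for Approximated Bayesian Synthetic Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximated Bayesian synthetic likelihood (ABSL) sampler of Levi and Craiu reuses simulations stored at $N$ past proposals. We ask how close to the synthetic likelihood posterior the law of a draw, averaged over the stored simulations, can be made by any algorithm of this kind. The parameter lies in $[0,1]^d$, proposal densities are bounded, each proposal receives a fixed number $m$ of simulations, and the summary statistic has $\beta$-H\"older mean and covariance, the latter uniformly positive definite. With bounded fourth moments, as assumed by Levi and Craiu, the minimax total variation error is of order $N^{-\beta/(\beta+d)}$. For $\beta\le1$, ABSL with uniform weights attains this rate with $N^{\beta/(\beta+d)}$ neighbours, whereas the original $\sqrt N$ neighbours give exactly the order $N^{-\beta/(2d)}$. We also find the minimax rate under a bounded moment of any order above two, and under sub-Gaussian tails. For bounded summaries the exponent is a step function of the constants of the problem. It equals $(\beta/d)\,n/(n-1)$, where $n=\lceil m_*/m\rceil$ and $m_*$ is explicit, provided that $m_*/m$ exceeds one and is not an integer.
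\end{abstract}

\section{Introduction}
\label{sec:intro}

Many statistical models are specified through a simulator, and their likelihood cannot be evaluated. Bayesian synthetic likelihood (BSL) \citep{wood,price} handles such a model by reducing the data to a summary $s_0$ and basing inference on
\begin{equation}
\label{eq:target}
\pi(\theta)\propto p(\theta)\,\calN(s_0;\mu_\theta,\Sigma_\theta).
\end{equation}
Here $p$ is the prior, and $\mu_\theta,\Sigma_\theta$ are the mean and covariance of a summary simulated at $\theta$. Estimating these moments afresh at each step of a Markov chain is expensive. The ABSL sampler of \citet{levi} stores $m$ simulations at each of $N$ proposals and averages over the $K=\sqrt N$ nearest ones. Their Theorems 7.1 and 7.2 and Corollary 7.5.1 state that the transition kernel and the marginal law of the chain, both averaged over the history, approach their exact counterparts in total variation. No rate in $N$ is given.

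We determine how far such guarantees can be improved, by tuning ABSL or by replacing it. Let $\theta\in[0,1]^d$, let the moments be $\beta$-H\"older with uniformly positive definite covariance, and let $m$ be fixed. Among all samplers whose proposals have bounded densities, the smallest worst-case total variation error has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
Tails of the summary & Minimax error\\ \hline
Bounded fourth moments, as in \citet{levi} & $N^{-\beta/(\beta+d)}$\\
Bounded moments of order $2\nu>2$ & $N^{-\beta(\nu-1)/(\beta+d(\nu-1))}$\\
Sub-Gaussian & $(\log N/N)^{\beta/d}$\\
Bounded, with $n-1<m_*/m<n$ for an integer $n\ge3$ & $N^{-\frac{\beta}{d}\frac{n}{n-1}}$
\end{tabular}
\end{center}
The number $m_*$, defined in \eqref{eq:mstar}, is the largest downward influence that one summary can have on the synthetic log-likelihood. The last line also holds for $n=2$, up to a logarithmic factor. For $\beta\le1$, ABSL attains the first line once $K$ is retuned. This reduces the history needed for error $\delta$ from $\delta^{-2d/\beta}$ to $\delta^{-1-d/\beta}$, and no further reduction is possible.

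These rates differ from the rate $N^{-\beta/(2\beta+d)}$ of nonparametric regression \citep{stone}, because noise in the history averages out of the marginal law. The limiting factor is that probabilities are nonnegative. If outliers occur with probability $\eps$ in a region holding $n$ proposals, the probability of any event can fall by a fraction of at most $mn\eps$. The synthetic likelihood in that region can fall by much more.

Surrogates built from past simulations were used earlier by \citet{meeds}. \citet{conrad} and \citet{davis} study local approximations when the target can be evaluated without noise. \citet{frazier} analyze the effect of the number of simulations in BSL without recycling, and \citet{kurennoy} bound the error of samplers that select among candidates with known weights. We know of no previous minimax rate for the marginal law of a recycling BSL sampler. The closest idea is due to \citet{jacob}, who show that nonnegativity rules out exactly unbiased estimators of many functions of a mean; see also \citet{keane}. Our lower bound is a quantitative, spatial form of that obstruction. It combines the rare outliers familiar from heavy-tailed mean estimation \citep{devroye} with the hypercube of \citet{assouad}. Our upper bounds use Taylor expansions over independent batches, as in \citet{koltchinskii}. They also use unusually close design points, a device from variance estimation \citep{robins,aronow}.

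Section~\ref{sec:setting} sets out the model and recalls ABSL. Section~\ref{sec:samplers} constructs two new samplers. Section~\ref{sec:theory} states the results and then proves them, and Section~\ref{sec:conclusion} lists what remains open.

\section{BSL and Recycling Samplers}
\label{sec:setting}

Let $\Theta=[0,1]^d$. A \emph{simulator} is a Markov kernel $Q=(Q_\theta)$ giving the law of a summary $s\in\mathbb R^k$. Write
\[
T(s)=(s,ss^\top),\qquad g(\theta)=\int T\,dQ_\theta .
\]
For a moment vector $a=(\mu,M)$, with $M$ symmetric, put
\[
\Sigma(a)=M-\mu\mu^\top,\qquad \Phi(a)=\calN(s_0;\mu,\Sigma(a)),\qquad \lambda(a)=\nabla\log\Phi(a).
\]
A function $y$ from $\Theta$ to moment vectors defines the density $\pi[y]=p\,\Phi(y)/\int p\,\Phi(y)$. The target \eqref{eq:target} is $\pi[g]$, and the derivative in direction $u$ is
\begin{equation}
\label{eq:deriv}
D\pi[y]u=\pi[y]\Big(\lambda(y)\cdot u-\int\pi[y]\,\lambda(y)\cdot u\Big).
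\end{equation}
We always assume the following.
\begin{itemize}
\item[\bf(A1)] The prior $p$ and the proposal $q$ are known, continuous, positive densities on $\Theta$.
\item[\bf(A2)] $\|g\|_{C^\beta}\le L$ for some $\beta>0$. That is, $g$ and its derivatives of order less than $\beta$ are bounded by $L$, and the highest of them are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.
\item[\bf(A3)] $\Sigma(g(\theta))\succeq\sigma^2I$ for all $\theta$, where $\sigma>0$.
\end{itemize}
A class of simulators is obtained by adding one tail condition, required for all $\theta$.
\begin{itemize}
\item[\bf(T1)] $\int|s|^{2\nu}dQ_\theta\le L$, where $\nu>1$.
\item[\bf(T2)] $\int\exp(|s|^2/L)\,dQ_\theta\le2$.
\item[\bf(T3)] $Q_\theta(\calS)=1$, where $\calS$ is a known compact set that supports some law with covariance $\succ\sigma^2I$.
\end{itemize}
We take $L$ sufficiently large in terms of $k,s_0,\sigma,\nu$ and $\calS$. Assumptions (A2), (A3) and (T1) with $\nu=2$ are the conditions (B6)--(B8) of \citet{levi}, with continuity made quantitative.

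Since $\Sigma(\cdot)$ is matrix-concave, $\calG=\{a:|a|\le L,\ \Sigma(a)\succeq\sigma^2I\}$ is compact and convex. It contains all values of $g$, and $\Phi$ is smooth and positive on a neighbourhood of it.

\begin{definition}[Recycling sampler]
Fix $m\ge1$ and a finite $\bar q\ge\max q$. A recycling sampler generates $N$ records
\[
\calZ_N=\{(\zeta_i,s_i^{(1)},\dots,s_i^{(m)})\}_{i=1}^N
\]
in turn. Given all earlier records and internal randomness, $\zeta_i$ is drawn from a density bounded by $\bar q$, and then the $s_i^{(j)}$ are drawn independently from $Q_{\zeta_i}$. The sampler finally returns a point of $\Theta$ by an arbitrary randomized rule. Its \emph{error} is $\|\mu^Q-\pi[g]\|_{TV}$, where $\mu^Q$ is the unconditional law of the returned point. The history is called \emph{independent} if the $\zeta_i$ are independent draws from $q$.
\end{definition}

We analyze ABSL with uniform weights and a fixed proposal $q$. It starts from an arbitrary state and an independent history of fixed size, and adds one independent record per iteration. When $N$ records are present, $\hat g_N(\theta)$ is the average of $T$ over the $mK$ summaries in the $K$ records nearest to $\theta$, with ties broken by index. The chain then makes an independence Metropolis--Hastings step for the target $\pi[\hat g_N]$, using a fresh proposal from $q$. Any convention may be used when an estimated covariance is singular.

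\medskip
{\it Remark 1:} The time-averaged marginal in Theorem 7.2 of \citet{levi} is the law of the state at a uniformly chosen iteration, so it is the output law of a recycling sampler. The definition also covers random walk proposals, adaptation, and reuse of the chain's own proposals, as long as the proposal densities stay bounded.

\medskip
The effect of one summary on the synthetic likelihood is measured by
\[
\Lambda(a,s)=-\lambda(a)\cdot(T(s)-a).
\]
Let $z=\Sigma(a)^{-1/2}(s-\mu)$ and $z_0=\Sigma(a)^{-1/2}(s_0-\mu)$. Moving $a$ towards $T(s)$ changes the standardized mean at rate $z$ and the standardized covariance at rate $zz^\top-I$. Differentiating the Gaussian log-density gives
\begin{equation}
\label{eq:Lambda}
\Lambda(a,s)=\tfrac12\big\{|z-z_0|^2-(z\cdot z_0)^2-k\big\}.
\end{equation}
Under (T3) we define
\begin{equation}
\label{eq:mstar}
m_*=\max\big\{\Lambda(a,s):\ s\in\calS,\ a\in\operatorname{conv}T(\calS),\ \Sigma(a)\succeq\sigma^2I\big\},
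\qquad n_*=\lceil m_*/m\rceil .
\end{equation}

All bounds below are for sufficiently large $N$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed quantities above, but not on $N$ or the simulator. Partitions of $\Theta$ are regular grids, with side lengths rounded as necessary.

\section{Two Recycling Samplers}
\label{sec:samplers}

Both samplers use an independent history. Their purpose is to establish attainable rates, and we make no claim about their practical efficiency.

\subsection*{The Taylor-corrected sampler}

Let $\calP_H$ be the space of functions that are polynomials of degree less than $\beta$ on each cube of a grid with side $H$, equipped with the supremum norm. Let $\kappa_H$ be the kernel of the $L^2$ projection onto $\calP_H$, and let $\bar g$ be the projection of $g$. The kernel is $O(H^{-d})$ and vanishes unless its arguments share a cube. By (A2), $\|\bar g-g\|_\infty\lesssim H^\beta$.

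\begin{definition}[Regular family]
A known map $y\mapsto F[y]$ is a regular family if the following holds on $\{y\in\calP_H:\|y-g\|_\infty<r_0\}$. Each $F[y]$ is a probability density with respect to one measure of bounded mass and is bounded below by a positive constant. As a map into the bounded functions, $F$ has bounded derivatives of every order. The radius $r_0>0$ and all these bounds are independent of $N$, $H$ and $Q$.
\end{definition}

The map $\pi[\cdot]$ is a regular family. Algorithm~\ref{alg:taylor} imitates a draw from $F[\bar g]$, although $\bar g$ is unknown.

\begin{algorithm}[ht]
\caption{Taylor-corrected sampler}
\label{alg:taylor}
\begin{algorithmic}[1]
\State Inputs: a regular family $F$, a side $H$, an order $R$ and a threshold $\eps_0$.
\State Reserve half of the records as a pilot batch, and split the rest into $R$ equal batches.
\State On each cube $D$ of a grid with $|D|\asymp N^{-1/4}$, compute the pilot average of
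\[
\frac{\one\{\zeta\in D\}}{|D|\,q(\zeta)}\,T(s^{(1)})\,\one\{|T(s^{(1)})|\le N^{1/8}\}.
\]
\State On each $H$-cube, let $\hat g$ be the value of this step function at the cube's centre.
\For{$j=1,\dots,R$}
\State Let $Y_j\in\calP_H$ be the average of $\kappa_H(\cdot,\zeta)T(s^{(1)})/q(\zeta)$ over batch $j$.
\State Put $U_j=Y_j-\hat g$ on the $H$-cubes where $\sup|Y_j-\hat g|\le\eps_0$, and $U_j=0$ on the others.
\EndFor
\State Form $W=\sum_{j=0}^R\frac1{j!}D^jF[\hat g](U_1,\dots,U_j)$.
\State Draw from $W$ if it is a well-defined probability density. Otherwise return a fixed point.
\end{algorithmic}
\end{algorithm}

\subsection*{The cluster sampler}

Proposals are typically about $N^{-1/d}$ apart, but a few groups of $n$ proposals lie within distance $N^{-n/(d(n-1))}$ of each other. With bounded summaries and $mn>m_*$, such a group holds enough simulations to give a positive weight that follows $\Phi$ to first order.

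Divide the $H$-cubes into \emph{blocks} of side $\ell h$, and the blocks into \emph{cells} of side $h$, where $\ell$ is a fixed integer. Write $B(\theta)$ and $C(\theta)$ for the block and cell containing $\theta$, and $\avg$ for a Lebesgue average. Let $e(\theta,\cdot)$ be the polynomial of degree less than $\beta$ such that
\begin{equation}
\label{eq:e}
\avg_{C(\theta)}P+\avg_{B(\theta)}\{e(\theta,\cdot)P\}=P(\theta)
\end{equation}
for all polynomials $P$ of degree less than $\beta$. Equivalence of norms on these polynomials gives $|P(\theta)-\avg_{C(\theta)}P|\lesssim\ell^{-1}(\avg_{B(\theta)}P^2)^{1/2}$. Hence $|e(\theta,\cdot)|\le C_{d,\beta}/\ell$ on $B(\theta)$.

Algorithm~\ref{alg:cluster} takes a reference function $y$. We will run it with $y=\bar g$ by means of Algorithm~\ref{alg:taylor}.

\begin{algorithm}[ht]
\caption{Cluster sampler}
\label{alg:cluster}
\begin{algorithmic}[1]
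\State Inputs: a function $y$, a side $h$, integers $n,\ell,J$, and constants $\eps,C_*$.
\State Split the records into $J$ equal batches. Keep each record with probability $\min q/q(\zeta)$.
\State In each batch find the lexicographically first set of $n$ kept records that share a cell. If some batch has none, return a draw from $\pi[y]$.
\State Let $\rho_1$ be the probability that all batches have such a set; it does not depend on $Q$. Put $\rho=\rho_1\{1-(1-1/C_*)^J\}$.
\For{each batch, with selected parameters $x_1,\dots,x_n$ and summaries $s_i^{(j)}$,}
\State With probability $1-\eps$, draw $\vartheta$ uniformly on $C(x_1)$ and set all $t_i=1/(1-\eps)$.
\State Otherwise, draw $\vartheta$ uniformly on $B(x_1)$ and set $t_i=e(\vartheta,x_i)/\eps$.
\State Give the candidate $\vartheta$ the weight
\begin{equation}
\label{eq:w}
w=\pi[y](\vartheta)\prod_{i=1}^n\prod_{j=1}^m\Big\{1+\frac{t_i}{\rho mn}\,\lambda(y(\vartheta))\cdot\big(T(s_i^{(j)})-y(x_i)\big)\Big\}.
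\end{equation}
\EndFor
\State Accept each candidate independently with probability $w/C_*$, and return the first one accepted. If none is accepted, return a draw from $\pi[y]$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Justifications}
\label{sec:theory}

Assumptions (A1)--(A3) are in force throughout. The worst-case error is the supremum of the error over the relevant class of simulators. Define
\[
r_N=\begin{cases}
N^{-\beta(\nu-1)/(\beta+d(\nu-1))}&\text{under (T1)},\\[2pt]
(\log N/N)^{\beta/d}&\text{under (T2)},\\[2pt]
N^{-\beta n_*/(d(n_*-1))}&\text{under (T3) with }m<m_*.
\end{cases}
\]

\begin{theorem}[Lower bound]
\label{thm:lower}
In each of the three cases there is $c>0$ such that every recycling sampler has worst-case error at least $c\,r_N$.
\end{theorem}

\begin{theorem}[Attainable rates]
\label{thm:upper}
There are recycling samplers with independent history and the following worst-case errors.
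\begin{itemize}
\item[(i)] Under (T1) or (T2), $O(r_N)$.
\item[(ii)] Under (T3), for any fixed integer $n\ge2$ with $mn>m_*$,
\[
O\big(N^{-\beta n/(d(n-1))}+(\log N/N)^{2\beta/d}\big).
\]
\end{itemize}
\end{theorem}

Thus $r_N$ is the minimax rate under (T1) and (T2). Under (T3), suppose that $m_*/m$ is not an integer. Then $r_N$ is the minimax rate when $n_*\ge3$, and it is minimax up to a factor $(\log N)^{2\beta/d}$ when $n_*=2$.

\medskip
{\it Remark 2:} Take $\calS=\{-1,1\}$, $s_0=1$ and $m=1$. By \eqref{eq:Lambda}, $\Lambda(a,1)<0$ and $\Lambda(a,-1)=2/\Sigma(a)-1$, so $m_*=2/\sigma^2-1$. For each $n\ge2$, the minimax exponent therefore equals $(\beta/d)\,n/(n-1)$ on the interval $2/(n+1)<\sigma^2<2/n$. It jumps infinitely often as the variance floor decreases, while smoothness and dimension stay fixed.

\medskip
The next result places ABSL against the lower bound.

\begin{theorem}[Rate of ABSL]
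\label{thm:absl}
Suppose that $\beta\le1$ and that (T1) holds with $\nu=2$. Run ABSL as in Section~\ref{sec:setting} with $K=\lceil N^\gamma\rceil$, where $0<\gamma<1$. The worst-case error of its state after the step that uses $N$ records is
\[
O\big(N^{-\gamma}+N^{-(1-\gamma)\beta/d}\big).
\]
If $\gamma\ge\beta/(\beta+d)$, it is of exact order $N^{-(1-\gamma)\beta/d}$. In particular, $\gamma=\beta/(\beta+d)$ attains the minimax rate, and $\gamma=1/2$ gives the order $N^{-\beta/(2d)}$.
\end{theorem}

The lower bound also restricts the kernel perturbation considered in Theorem 7.1 of \citet{levi}.

\begin{corollary}[Perturbed kernels]
\label{cor:kernel}
Let $P$ be the independence Metropolis--Hastings kernel with proposal $q$ and target $\pi[g]$. Let $\hat P_N$ be the expectation of any Markov kernel computed from an independent history of size $N$. In each case of Theorem~\ref{thm:lower},
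\[
\sup_Q\sup_\theta\|\hat P_N(\theta,\cdot)-P(\theta,\cdot)\|_{TV}\gtrsim r_{\lceil N\log N\rceil}.
\]
\end{corollary}

The proofs rest on two lemmas. For the first, partition $\Theta$ into cubes $C_j$ of side $h$, and let $A_j$ be the concentric cube of side $h/2$. Let $b_j$ be rescaled copies of one smooth function with values in $[0,1]$, equal to one on $A_j$ and supported in the interior of $C_j$. Given a law $Q_0$, a point $s_*$ and $\omega\in\{0,1\}^{h^{-d}}$, define
\begin{equation}
\label{eq:cube}
Q^\omega_\theta=Q_0+\eps\sum_j\omega_jb_j(\theta)\,(\delta_{s_*}-Q_0),
\end{equation}
where $\delta_{s_*}$ is the point mass at $s_*$. Let $N_j$ be the number of records with parameter in $C_j$, and put $c_0=2^{-d-2}\min p$.

\begin{lemma}
\label{lem:cube}
Fix $\chi\in(0,1)$ and a law $Q_0$ whose moment vector $a$ satisfies $\Sigma(a)\succ0$. Let $h\to0$, $\delta\to0$, $n_0\ge0$ and $s_*$ depend on $N$. Suppose that $\Lambda=\Lambda(a,s_*)\ge1$ and $|T(s_*)-a|\lesssim\Lambda$, and take $\eps=\delta/\Lambda$ in \eqref{eq:cube}. If, for a given recycling sampler,
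\begin{equation}
\label{eq:occupancy}
mn_0\le(1-\chi)\Lambda
\qquad\text{and}\qquad
\max_\omega E_\omega\big(\max_jN_j-n_0\big)_+\le\frac{\chi c_0}{2m},
\end{equation}
then its error is at least $\chi c_0\delta/12$ for some $Q^\omega$.
\end{lemma}

\begin{lemma}
\label{lem:taylor}
Fix $A,c_1>0$, and let $F$ be a regular family. There are constants $R,\eps_0,c>0$, which depend on $F$ only through its regularity bounds, such that the following holds. If $N^{-1/d}\le H\le N^{-c_1}$, the output law of Algorithm~\ref{alg:taylor} is within $O(\xi+N^{-A})$ of $F[\bar g]$ in total variation, where
\[
\xi=(NH^d)^{1-\nu}\ \text{ under (T1)},\qquad \xi=\exp(-cNH^d)\ \text{ under (T2) or (T3)}.
\]
\end{lemma}

Besides the inequalities of Hoeffding and Bernstein, we use two published results.

\begin{theorem}[\citealp{mengersen}]
\label{thm:mt}
An independence Metropolis--Hastings kernel $P$ whose proposal and target satisfy $q\ge\alpha\pi$ obeys $P(\theta,\cdot)\ge\alpha\pi$ for all $\theta$. It therefore contracts total variation distances by a factor $1-\alpha$.
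\end{theorem}

\begin{theorem}[\citealp{rosenthal}]
\label{thm:ros}
For independent centred real variables $X_i$ and $r\ge2$,
\[
E\Big|\sum_iX_i\Big|^r\le C_r\Big\{\Big(\sum_iEX_i^2\Big)^{r/2}+\sum_iE|X_i|^r\Big\}.
\]
\end{theorem}

\subsection{Proofs of theorems}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Let $\pi^\omega$ and $\mu^\omega$ be the target and the output law under $Q^\omega$, and let $\hat\theta$ be the output. Put $\Delta^\omega=\mu^\omega-\pi^\omega$, and let $\mathcal E$ be the largest error over $\omega$. When $\omega_j=0$, write $\omega+j$ for the vector with this coordinate changed to one.

This change multiplies the synthetic likelihood on $A_j$ by
\[
\Phi\big(a+\eps(T(s_*)-a)\big)/\Phi(a)=1-\delta+O(\delta^2),
\]
and it multiplies the normalizing constant by $1+O(\delta h^d)$. Uniformly in $\omega$ and $j$, therefore,
\begin{equation}
\label{eq:targetdrop}
\pi^{\omega+j}(A_j)=\pi^\omega(A_j)\{1-\delta+o(\delta)\}.
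\end{equation}

On the other hand, $Q_\theta^{\omega+j}\ge(1-\eps\one\{\theta\in C_j\})Q^\omega_\theta$ as measures. The sampler uses the same rules under both simulators. Hence the law of its entire run under $\omega+j$ is at least $(1-\eps)^{mN_j}$ times the law under $\omega$. In particular,
\begin{equation}
\label{eq:samplerdrop}
\mu^{\omega+j}(A_j)\ge\mu^\omega(A_j)-\eps m\,E_\omega\big[N_j\one\{\hat\theta\in A_j\}\big].
\end{equation}
For $i=0,1$ let $A^\omega_i=\bigcup_{j:\omega_j=i}A_j$. Since the $A_j$ are disjoint, \eqref{eq:occupancy} gives
\[
\sum_{j:\omega_j=0}E_\omega\big[N_j\one\{\hat\theta\in A_j\}\big]\le n_0\{\pi^\omega(A_0^\omega)+\mathcal E\}+\frac{\chi c_0}{2m}.
\]
Reindexing the edges of the hypercube shows that
\[
\avg_\omega\sum_{j:\omega_j=0}\{\Delta^{\omega+j}(A_j)-\Delta^\omega(A_j)\}
=\avg_\omega\{\Delta^\omega(A_1^\omega)-\Delta^\omega(A_0^\omega)\}\le2\mathcal E .
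\]
Put $\bar\pi=\avg_\omega\pi^\omega(A_0^\omega)$. The densities $\pi^\omega$ converge uniformly to $p$, and the average volume of $A_0^\omega$ is $2^{-d-1}$, so $\bar\pi\ge c_0$. Subtract \eqref{eq:targetdrop} from \eqref{eq:samplerdrop}, sum over $j$ and average over $\omega$. Since $\eps mn_0\le(1-\chi)\delta$ and $\eps\le\delta$, we obtain
\[
2\mathcal E\ge(1-o(1))\delta\bar\pi-(1-\chi)\delta(\bar\pi+\mathcal E)-\chi c_0\delta/2 .
\]
Thus $3\mathcal E\ge\chi c_0\delta/4$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given the past, each proposal falls in $C_j$ with probability at most $\bar qh^d$. For $t\ge1$ and integers $n\ge1$ it follows that
\[
Ee^{tN_j}\le\exp\{(e^t-1)\bar qNh^d\},\qquad E\binom{N_j}{n}\le(\bar qNh^d)^n .
\]
Using $x_+\le e^{tx}$ and $(N_j-n+1)_+\le\binom{N_j}{n}$, we get
\begin{align}
E\big(\max_jN_j-n_0\big)_+&\le h^{-d}\exp\{(e^t-1)\bar qNh^d-tn_0\},\label{eq:occ1}\\
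E\big(\max_jN_j-n+1\big)_+&\le h^{-d}(\bar qNh^d)^n.\label{eq:occ2}
\end{align}

In each case we apply Lemma~\ref{lem:cube} with $\delta=c'h^\beta$, where $c'$ is a small constant chosen last, and with $\Sigma(a)\succ\sigma^2I$. The moment function $g^\omega$ of \eqref{eq:cube} satisfies $\|g^\omega-a\|_\infty\lesssim\delta$ and $\|g^\omega-a\|_{C^\beta}\lesssim c'$, so (A2) and (A3) hold. It remains to arrange the tail condition and \eqref{eq:occupancy} with $h^\beta\asymp r_N$.

Under (T1) and (T2), take $Q_0=\calN(s_0,2\sigma^2I)$, $\chi=1/2$ and $n_0=\Lambda/(2m)$. By \eqref{eq:Lambda}, any prescribed $\Lambda\ge1$ is obtained by choosing $|s_*-s_0|^2=2\sigma^2(2\Lambda+k)$. Both $|s_*|^2$ and $|T(s_*)-a|$ are then $O(\Lambda)$.

\emph{Case (T1).} Choose $h$ with $h^\beta\asymp(Nh^d)^{1-\nu}$. Then $h^\beta\asymp r_N$, and $Nh^d$ grows as a positive power of $N$. Take $\Lambda=8m\bar qNh^d$. With $t=1$, the bound \eqref{eq:occ1} is at most $h^{-d}\exp(-2\bar qNh^d)$, which tends to zero. The outlier adds at most $\eps|s_*|^{2\nu}\lesssim\delta\Lambda^{\nu-1}\lesssim c'$ to the moment in (T1), so that condition holds.

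\emph{Case (T2).} Take $\Lambda=c_2\log N$, with $c_2$ so small that $\exp(|s_*|^2/L)\le N^{\beta/(2d)}$. Fix $t\ge1$ with $tn_0\ge3\log N$. Then choose $h^d\asymp\log N/N$ with $(e^t-1)\bar qNh^d\le\log N$. The bound \eqref{eq:occ1} is at most $h^{-d}N^{-2}$, which tends to zero. Also $\eps\exp(|s_*|^2/L)\to0$, so (T2) holds.

\emph{Case (T3).} Put $n_0=n_*-1\ge1$, so that $mn_0<m_*$. Take a maximizer in \eqref{eq:mstar} and a law on $\calS$ with the maximizing moment vector. Mix this law with a small amount of a law on $\calS$ whose covariance is $\succ\sigma^2I$. By concavity of $\Sigma$ and continuity of $\Lambda$, we obtain a fixed $Q_0$ on $\calS$ and a fixed $s_*\in\calS$ with $\Sigma(a)\succ\sigma^2I$ and $\Lambda>mn_0$. Set $\chi=1-mn_0/\Lambda$ and $h^d\sim c_3N^{-n_*/(n_*-1)}$. With $n=n_*$, the bound \eqref{eq:occ2} tends to $\bar q^{\,n_*}c_3^{n_*-1}$. This gives \eqref{eq:occupancy} when $c_3$ is small, and every $Q^\omega_\theta$ is supported on $\calS$.
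\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
\emph{The pilot.} Its summands are $O(N^{3/8})$. By Hoeffding's inequality and a union bound, all pilot averages lie within $N^{-1/16}$ of their means, except with probability $O(N^{-A})$. Truncation changes these means by $O(N^{-(\nu-1)/8})$, where we may take $\nu=2$ under (T2) or (T3). Spatial averaging adds $O((N^{-1/(4d)}+H)^{\min(\beta,1)})$. So there are a constant $c_4>0$, independent of $R$, and a pilot event of probability $1-O(N^{-A})$ on which
\[
\|\hat g-g\|_\infty+\|\hat g-\bar g\|_\infty\le N^{-c_4}.
\]
Fix $R$ with $c_4(R+1)\ge A$, and condition on a pilot in this event.

\emph{$W$ is a density.} Every derivative of $F$ of positive order integrates to zero, so $W$ integrates to one. We have $\|U_j\|_\infty\le\eps_0$, and $F[\hat g]$ is bounded below. A small constant $\eps_0$ therefore ensures $W\ge0$.

\emph{The effect of thresholding.} Put $\bar U=EU_j$. We claim that
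\begin{equation}
\label{eq:clip}
\|\hat g+\bar U-\bar g\|_\infty\lesssim\xi .
\end{equation}
Note that $EY_j=\bar g$. On a cube where $\sup|Y_j-\hat g|>\eps_0$, we have $\sup|Y_j-\bar g|\ge\frac12\sup|Y_j-\hat g|$. The supremum of a polynomial over the cube is comparable to its maximum over a fixed finite set of nodes. It thus suffices to prove that $E|X|\one\{|X|>x\}\lesssim\xi$ for fixed $x>0$, where $X$ is one coordinate of $Y_j-\bar g$ at one point.

Write $\bar n=NH^d$. Before centring, $X$ is a sum of $O(N)$ independent terms. Each is bounded by a constant times $|T(s)|/\bar n$ and vanishes unless $\zeta$ lies in the cube, an event of probability $O(\bar n/N)$.

Under (T2) or (T3), $|T(s)|$ is uniformly sub-exponential. The $r$th absolute moments of the terms then sum to at most $C^rr!\,\bar n^{1-r}$. Bernstein's inequality gives $\Pr(|X|>x)\le2\exp\{-c'\bar n\min(x,x^2)\}$ for all $x>0$, and integrating this tail proves the claim.

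Under (T1), write $X=X'+X''$, where $X'$ and $X''$ are the centred contributions of $|T(s)|\le\bar n$ and $|T(s)|>\bar n$. Then $E|X''|\lesssim\bar n^{1-\nu}$. The $r$th absolute moments of the terms of $X'$ sum to $O(\bar n^{1-\min(r,\nu)})$. Theorem~\ref{thm:ros} gives
\[
E|X'|^{2\nu}\lesssim\bar n^{\nu(1-\min(2,\nu))}+\bar n^{1-\nu}\lesssim\bar n^{1-\nu}.
\]
Since $|X|\one\{|X|>x\}\le2|X''|+2|X'|\one\{|X'|>x/2\}$, the claim follows here too.

\emph{The mean of $W$.} The $U_j$ are conditionally independent, so
\[
EW=\sum_{j=0}^R\frac1{j!}D^jF[\hat g](\bar U,\dots,\bar U).
\]
We may assume that $\xi$ is below a small constant, since otherwise the lemma is trivial. By \eqref{eq:clip}, $\|\bar U\|_\infty\lesssim N^{-c_4}+\xi$. Taylor's theorem and \eqref{eq:clip} give
\[
EW=F[\hat g+\bar U]+O(\|\bar U\|_\infty^{R+1})=F[\bar g]+O(\xi+N^{-A}).
\]
Averaging over the pilot completes the proof.
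\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (i), apply Lemma~\ref{lem:taylor} with $F=\pi[\cdot]$ and $A=2\beta/d$. The error is $O(H^\beta+\xi+N^{-A})$. Under (T1), choose $H^\beta\asymp(NH^d)^{1-\nu}$. Under (T2), take $NH^d$ to be a sufficiently large multiple of $\log N$.

For (ii), keep the latter choice of $H$, with the multiple large enough that $\xi\le N^{-A}$. Give half of the records to Algorithm~\ref{alg:cluster} and half to Algorithm~\ref{alg:taylor}.

\emph{Step 1: the weights are positive and bounded.} Fix $\eps\in(0,1/4)$ with $m_*+\eps\le(1-\eps)^3mn$, and suppose for now that $\rho\ge1-\eps$. Let $\|y-g\|_\infty<r_0$, where $r_0$ is small. We have $|\vartheta-x_i|\le\sqrt dH\to0$. Hence
\[
\lambda(y(\vartheta))\cdot\big(T(s)-y(x_i)\big)
\]
is within $\eps$ of $-\Lambda(g(x_i),s)$ for every $s\in\calS$. It is therefore bounded, and at least $-(m_*+\eps)$.

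When $t_i=1/(1-\eps)$, it follows that each factor in braces in \eqref{eq:w} is bounded and at least $\eps$. When $t_i=e(\vartheta,x_i)/\eps$, each factor lies in $[1/2,3/2]$ once $\ell$ is fixed large enough. We can thus fix $C_*>1$ such that $w/C_*$ is at most $1/2$ and is bounded away from zero. Then fix $J$ with $(1-1/C_*)^J\le\eps/2$.

\emph{Step 2: clusters exist.} Take $h^d\sim C_5N^{-n/(n-1)}$. Since $h/H\to0$, the grids can be nested as required. The kept parameters in a batch are independent and uniform on $\Theta$, and their number $N'$ is of order $N$ with probability tending to one. Given $N'$, let $V$ count the $n$-subsets that share a cell. Then
\[
EV=\binom{N'}{n}h^{d(n-1)}\asymp C_5^{n-1}.
\]
Two subsets with at most one common element give independent events. Pairs of subsets with $i$ common elements, $2\le i<n$, contribute $O\{EV\,(Nh^d)^{n-i}\}$ to the variance. Since $Nh^d\to0$, we have $\operatorname{Var}V\le(1+o(1))EV$. By Chebyshev's inequality, a large $C_5$ gives $\rho_1\ge1-\eps/2$. Hence $\rho\ge1-\eps$, as supposed in Step 1.

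The selection depends only on which records share cells. Given that all batches succeed, the $J$ clusters are therefore independent. By symmetry each lies in a uniformly chosen cell, and its parameters are independent and uniform in that cell.

\emph{Step 3: the output law when $y=\bar g$.} Put $u=g-\bar g$, $\eta=H^\beta$ and $\Delta=h^\beta+\eta^2$. In computing the law of a candidate we condition on all batches succeeding. Averaging \eqref{eq:w} over the summaries gives
\[
E[w\mid\vartheta,(x_i,t_i)_i]=\pi[\bar g](\vartheta)\Big\{1+\frac1{\rho n}\sum_{i=1}^nt_i\,\lambda(\bar g(\vartheta))\cdot u(x_i)+O(\eta^2)\Big\}.
\]
Under either rule for drawing it, $\vartheta$ is uniform on $\Theta$. Given $\vartheta$, the point $x_i$ is uniform on $C(\vartheta)$ under the first rule and on $B(\vartheta)$ under the second. On a block, $\bar g$ is a polynomial of degree less than $\beta$, and $g$ is within $O(h^\beta)$ of such a polynomial. By \eqref{eq:e},
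\[
E[t_iu(x_i)\mid\vartheta]=\avg_{C(\vartheta)}u+\avg_{B(\vartheta)}\{e(\vartheta,\cdot)u\}=u(\vartheta)+O(h^\beta).
\]
Thus $v(\theta)=E[w\mid\vartheta=\theta]$ satisfies
\[
v=\pi[\bar g]\{1+\rho^{-1}\lambda(\bar g)\cdot u\}+O(\Delta),\qquad \textstyle\int v=1+O(\eta).
\]
An accepted candidate has density $v/\int v$. By \eqref{eq:deriv}, this equals $\pi[\bar g]+\rho^{-1}D\pi[\bar g]u+O(\Delta)$. The unconditional probability that a candidate is returned is
\[
\rho'=\rho_1\Big\{1-\Big(1-C_*^{-1}\textstyle\int v\Big)^J\Big\}=\rho+O(\eta).
\]
The output density is consequently
\[
\pi[\bar g]+\rho'\Big(\frac{v}{\int v}-\pi[\bar g]\Big)=\pi[\bar g]+D\pi[\bar g]u+O(\Delta)=\pi[g]+O(\Delta).
\]

\emph{Step 4: dispensing with $\bar g$.} The clusters, the candidates and the $t_i$ are generated without using $y$. Condition on them, including the summaries, and let $\alpha_j[y]$ be the acceptance probability of candidate $j$. The last line of Algorithm~\ref{alg:cluster} draws from the following density on $\{1,\dots,J\}\sqcup\Theta$, with respect to counting measure plus Lebesgue measure:
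\[
F[y](j)=\alpha_j[y]\prod_{i<j}(1-\alpha_i[y]),\qquad F[y](\theta)=\pi[y](\theta)\prod_{i\le J}(1-\alpha_i[y]).
\]
Each $\alpha_j[y]$ is a smooth function of finitely many values of $y$ and $\pi[y]$, with bounded coefficients. Together with Step 1, this shows that $F$ is a regular family, with bounds that do not depend on the conditioning. If some batch fails, take $F=\pi[\cdot]$.

Perform this last draw by Algorithm~\ref{alg:taylor}, using the other half of the records. By Lemma~\ref{lem:taylor}, the output law differs from the one in Step 3 by $O(N^{-A})$. The total error is $O(h^\beta+H^{2\beta})$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:absl}]
Put $\eta_N=K^{-1}+(K/N)^{2\beta/d}$, and let $\mu_N$ be the law of the state. We first prove that
\begin{equation}
\label{eq:abslmain}
\|\mu_N-\pi[E\hat g_N]\|_{TV}\lesssim\eta_N .
\end{equation}
The argument does not need uniform consistency of $\hat g_N$.

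\emph{Step 1: moments of the estimator.} Let $r$ be the distance from $\theta$ to its $K$th neighbour. The $q$-mass of the ball of radius $r$ has the $\mathrm{Beta}(K,N+1-K)$ law and is at least a constant times $r^d$. Thus $Er^{2d}\lesssim(K/N)^2$. Given the parameters $\zeta_i$, the estimator has bias $O(r^\beta)$ and variance $O(1/K)$. Uniformly in $\theta$, Jensen's inequality gives
\begin{equation}
\label{eq:knn}
|E\hat g_N(\theta)-g(\theta)|\lesssim(K/N)^{\beta/d},\qquad E|\hat g_N(\theta)-g(\theta)|^2\lesssim\eta_N .
\end{equation}
From one iteration to the next, one record is added and $K$ grows by at most one. The vector of neighbour weights therefore changes by $O(1/K)$ in $\ell^1$. The weights depend only on the $\zeta_i$, so
\begin{equation}
\label{eq:drift}
E|\hat g_N(\theta)-\hat g_{N-1}(\theta)|\lesssim1/K .
\end{equation}

\emph{Step 2: a global expansion.} Let $C_6<\infty$ be the supremum of $\Phi$ over $\{\Sigma(a)\succeq\sigma^2I/12\}$. Put $\tilde\Phi=\min(\Phi,C_6)$, with the value $C_6$ at singular covariances, and define $\tilde\pi[y]\propto p\,\tilde\Phi(y)$. For $a\in\calG$ and every moment vector $a'$,
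\[
|\tilde\Phi(a')-\Phi(a)-\nabla\Phi(a)\cdot(a'-a)|\lesssim|a'-a|^2 .
\]
This follows from smoothness when $a'$ is close to $a$, and from boundedness otherwise. Consequently
\begin{equation}
\label{eq:global}
\|\tilde\pi[y]-\pi[g]-D\pi[g](y-g)\|_{L^1}\lesssim\|y-g\|_{L^2}^2 .
\end{equation}
Indeed, if $\|y-g\|_{L^2}$ is below a small constant, we may expand the normalizing constant. Otherwise the left side is $O(1+\|y-g\|_{L^2})$, which suffices.

Write $\tilde\pi_N=\tilde\pi[\hat g_N]$. Apply \eqref{eq:global} to $\hat g_N$, to $\hat g_{N-1}$ and to $E\hat g_N$, which takes values in $\calG$. With \eqref{eq:knn} and \eqref{eq:drift}, this gives
\begin{equation}
\label{eq:tilde}
\|E\tilde\pi_N-\pi[E\hat g_N]\|_{TV}\lesssim\eta_N,\qquad E\|\tilde\pi_N-\tilde\pi_{N-1}\|_{TV}\lesssim\eta_N .
\end{equation}

\emph{Step 3: mixing.} Let $G_N$ be the event that
\[
\Sigma(\hat g_N(\theta))\succeq\sigma^2I/12\ \text{ for all }\theta,\qquad\text{and}\qquad\int p\,\tilde\Phi(\hat g_N)\ge\tfrac12\min_\calG\Phi .
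\]
The second condition can fail only if $\|\hat g_N-g\|_{L^2}$ exceeds a constant, which has probability $O(\eta_N)$.

For the first condition, fix the $\zeta_i$ and a set of $K$ records. Arrange their summaries in $\lfloor mK/2\rfloor$ disjoint pairs, with differences $X_i$. The empirical covariance is at least $(2mK)^{-1}\sum_iX_iX_i^\top$. The $X_i$ are independent, with $EX_iX_i^\top\succeq2\sigma^2I$ and bounded fourth moments. For a large constant $C_7$, therefore, $EX_iX_i^\top\one\{|X_i|\le C_7\}\succeq\sigma^2I$. Hoeffding's inequality, applied entrywise, shows that the empirical covariance is $\succeq\sigma^2I/12$ except with probability $O(e^{-cK})$.

The neighbour set of $\theta$ is determined by its position relative to the $\binom N2$ bisecting hyperplanes, so only $O(N^{2d})$ sets occur. Hence $\Pr(G_N^c)\lesssim\eta_N$.

On $G_N$ the target of the current step is $\tilde\pi_N$, and $q\ge\alpha\tilde\pi_N$ for a constant $\alpha>0$. Let $\Delta_N$ be the total variation distance between $\tilde\pi_N$ and the law of the state given the whole history. Theorem~\ref{thm:mt} gives
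\[
\Delta_N\le(1-\alpha)\Delta_{N-1}+\|\tilde\pi_N-\tilde\pi_{N-1}\|_{TV}+\one_{G_N^c}.
\]
Thus $E\Delta_N\le(1-\alpha)E\Delta_{N-1}+O(\eta_N)$. Since $\eta_N$ is comparable to a power of $N$, we get $E\Delta_N\lesssim\eta_N$. With \eqref{eq:tilde}, this proves \eqref{eq:abslmain}. The upper bound of the theorem now follows from \eqref{eq:knn}.

\emph{Step 4: sharpness.} The case $\gamma=\beta/(\beta+d)$ follows from Theorem~\ref{thm:lower}. Suppose that $\gamma>\beta/(\beta+d)$, so that $\eta_N=o((K/N)^{\beta/d})$. For small constants $\eps$ and $c'$, put $h=\eps(K/N)^{1/d}$ and $\delta=c'h^\beta$, and take
\[
Q_\theta=\calN\big(s_0,\ 2\sigma^2\{1+\delta\cos(\theta_1/h)\}I\big).
\]
This simulator belongs to the class. Its target is proportional to $p\,\{1+\delta\cos(\theta_1/h)\}^{-k/2}$, so $\|\pi[g]-p\|_{TV}\gtrsim\delta$, with a constant independent of $\eps$.

Let $r$ now be the distance from $\theta$ to its $(K+1)$th neighbour. Given $r$, the $K$ nearest parameters, in random order, are independent draws from $q$ restricted to the ball of radius $r$. With probability tending to one, uniformly in $\theta$, we have $r\asymp(K/N)^{1/d}$. The part of the ball inside $\Theta$ is convex and has volume of order $r^d$. Integrating first along the first coordinate shows that the integral of the cosine over this set is $O(hr^{d-1})$. Since $q$ is uniformly continuous, the expected average of the cosine over the neighbours is $O(\eps)+o(1)$. Therefore
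\[
\|\pi[E\hat g_N]-p\|_{TV}\lesssim(\eps+o(1))\,\delta .
\]
For small $\eps$, the triangle inequality and \eqref{eq:abslmain} give $\|\mu_N-\pi[g]\|_{TV}\gtrsim\delta\asymp N^{-(1-\gamma)\beta/d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Denote the supremum in the statement by $\eps_N$. Throughout the class, $q\ge\alpha\pi[g]$ for one constant $\alpha>0$. Starting from a fixed point, run $\tau=\lceil C\log N\rceil$ steps of the given kernel, each with a new independent history. This is a recycling sampler with $N\tau$ records, and its transitions have kernel $\hat P_N$. Theorem~\ref{thm:mt} and the usual telescoping argument \citep{mitrophanov} bound its error by $(1-\alpha)^\tau+\eps_N/\alpha$. For large $C$ the first term is $o(r_{N\tau})$. Theorem~\ref{thm:lower} then gives $\eps_N\gtrsim r_{N\tau}\asymp r_{\lceil N\log N\rceil}$.
\end{proof}

\section{Conclusion}
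\label{sec:conclusion}

Under the fourth-moment assumption of \citet{levi} and smoothness $\beta\le1$, retuning the number of neighbours gives all the available improvement in the worst-case rate. Lighter tails allow faster samplers. With bounded summaries, the error can fall below $N^{-\beta/d}$, the level set by the typical spacing of the proposals.

These conclusions concern the law of one draw averaged over the history. They do not describe the accuracy of a run conditional on its history, and the lower bounds require bounded proposal densities. For bounded summaries, a logarithmic gap remains when $m<m_*<2m$, and we have not determined the exponent when $m\ge m_*$ or when $m_*/m$ is an integer. Our analysis of ABSL covers uniform weights only.

\end{document}
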